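# The Price of Coherence for Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

Working Paper. January 2027.

## Abstract

An uncertainty set defines a coherent risk measure on affine payoffs exactly when it lies in the closed convex hull of the support. We ask how large a formulation must be to deliver both coherence and a violation probability of at most $\epsilon$. For $n$ factors with finite variance, the mean-covariance ellipsoid gives the probability guarantee with $O(n^2)$ coefficients, but need not be coherent. We show that for every $n\ge2$ there are finitely supported distributions for which the two properties together require $\Omega(n^2/\epsilon)$ real coefficients, in any linear, second-order cone, semidefinite, exponential cone or mixed-binary formulation. The convex hull of sampled scenarios is thus optimal in the worst case, up to a factor $O(\ln(1/\epsilon))$. For fixed $\gamma\in(0,1)$, small $\epsilon$ and $n\ge\epsilon^{-\gamma}$, a linear formulation may also need $n\epsilon^{-1+\gamma}$ inequalities. Finally, for centered factors with covariance at most the identity, we let the set extend a distance $\tau$ beyond the hull. The worst-case description length is then $n^2/(\epsilon\tau^2)$ bits up to logarithmic factors, provided $1\le\tau\le c/\sqrt\epsilon$ and $n\ge C\ln(1/\epsilon)$, where $c$ and $C$ are absolute constants.

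## 1 Introduction

A linear chance constraint is a bound on Value-at-Risk (VaR), and is in general not convex. A common remedy is to replace it by a convex constraint that implies it (Nemirovski and Shapiro [20]). Robust optimization does so by enforcing the constraint over an uncertainty set. El Ghaoui et al. [10] obtain such a set from the mean and covariance alone, while Bertsimas et al. [4] and Hong et al. [13] calibrate sets from data. An attraction of ellipsoids and similar sets is that their descriptions do not grow as the violation probability $\epsilon$ decreases. The scenario approach (Calafiore and Campi [6], de Farias and Van Roy [8]), in contrast, uses at least on the order of $n/\epsilon$ samples in dimension $n$.

Natarajan, Pachamanova and Sim [19] and Bertsimas and Brown [3] connected uncertainty sets with the coherent risk measures of Artzner et al. [2]. Theorems 4 and 6 of [19] show that intersecting a set with the convex hull of the support makes its risk measure coherent and, under regularity conditions, preserves its probability guarantee. Coherence is therefore free in terms of probability. The intersection, however, inherits the description of the hull, which can be arbitrarily long; the experiment in [19] uses a box in its place. This leaves a natural question: *can the two properties always be obtained from a formulation about as small as the ellipsoid?*

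We show that they cannot. In the worst case, coherence multiplies the size of the formulation by about $1/\epsilon$. The results are as follows.

(a) For $n\ge2$ and suitable finitely supported distributions, every coherent set with the probability guarantee needs at least $\lfloor (n+2)^2/8\rfloor(1-\epsilon)/\epsilon$ real coefficients. Auxiliary variables and the usual nonlinear cones do not help. Sampling attains the bound up to a factor $O(\ln(1/\epsilon))$.

(b) For polytopes, $n\ge5$ and small $\epsilon$, the worst-case number of vertices is of exact order $(n/\epsilon)\ln(1/\epsilon)$. For each $\gamma\in(0,1)$, small $\epsilon$ and $n\ge\epsilon^{-\gamma}$, the number of inequalities in any extended formulation can be forced to be at least $n\epsilon^{-1+\gamma}$.

(c) For centered factors with covariance at most the identity, we allow monotonicity to fail by a tolerance $\tau$. A ball added to the hull of about $n/(\epsilon\tau^2)$ scenarios then gives the guarantee. For $1\le\tau\le c/\sqrt\epsilon$ and $n\ge C\ln(1/\epsilon)$, no encoding is shorter in the worst case by more than logarithmic factors.

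The closest earlier lower bounds are of two kinds. The first concerns particular constructions. Campi and Garatti [7] give the exact sample requirement of random scenario programs. Pach and Tardos [21] and Kupavskii et al. [14] give tight bounds for $\epsilon$-nets chosen among the support points. These results leave open whether synthetic scenarios, auxiliary variables or conic constraints could do better.

The second kind concerns formulations of one given polytope (Fiorini et al. [11], Padrol [22], Kwan et al. [15]). These results apply here when there are fewer than $1/\epsilon$ equally likely scenarios, since the hull is then the only possible set. That route cannot give more than $n/\epsilon$ coefficients or $1/\epsilon$ inequalities. We gain the missing factor $n$ by using distributions for which the set is far from unique, and bounding all candidates at once.

Section 2 gives the definitions and two benchmark constructions. Section 3 proves the lower bounds for coherent sets. Section 4 treats approximate coherence, and Section 5 lists the gaps that remain.

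## 2 Coherent and Safe Uncertainty Sets

Throughout, $0<\epsilon<1/2$. The letters $C$ and $c$ denote positive absolute constants, whose values may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\mathbb B$ for the closed unit ball.

### 2.1 Risk Measures on Affine Payoffs

Let $\tilde z$ be a random vector in $\mathbb R^n$ with law $\mathrm P$, and let $K$ be the closed convex hull of its support. We consider payoffs $\tilde v=v_0+v'\tilde z$, ordered by almost sure inequality. An *uncertainty set* is a nonempty compact convex set $U\subset\mathbb R^n$. Its support function is $h_U(u)=\max_{z\in U}u'z$, and its robust counterpart risk measure [19] is

$$\eta_U(\tilde v)=-\min_{z\in U}\,(v_0+v'z)=-v_0+h_U(-v).$$

This functional is translation invariant, subadditive and positively homogeneous. We call $U$ *coherent* if $\eta_U$ is also monotone. Every finite sublinear function is a support function, so every finite coherent risk measure on affine payoffs arises in this way.

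We call $U$ *$\epsilon$-safe* if $\eta_U\ge VaR_{1-\epsilon}$ on affine payoffs, that is, if

$$\mathrm P\big(u'\tilde z>h_U(u)\big)\le\epsilon\qquad\text{for all }u\in\mathbb R^n. \tag{1}$$

A set that is both coherent and $\epsilon$-safe is *$\epsilon$-admissible*. The following translation is standard (see [4, 19]).

**Lemma 1** *An uncertainty set is coherent if and only if it is contained in $K$. It is $\epsilon$-safe if and only if it meets every closed halfspace of probability greater than $\epsilon$.*

**Proof :** An affine inequality holds almost surely exactly when it holds on $K$, so $U\subseteq K$ implies monotonicity. If $y\in U\setminus K$, separation gives an affine function that is nonnegative on $K$ and negative at $y$. This is a nonnegative payoff with positive risk.

If $U$ misses $\{u'z\ge t\}$, then $h_U(u)<t$, and (1) bounds the probability of the halfspace by $\epsilon$. If (1) fails at $u$, then $\{u'z\ge h_U(u)+\delta\}$ has probability greater than $\epsilon$ for some $\delta>0$, and it misses $U$. ■

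### 2.2 Measures of Size

**Coefficients.** A *formula* is a finite expression built from real variables, rational constants, addition, multiplication, the exponential function, equalities, inequalities, Boolean connectives and quantifiers over the reals. We say that $U$ has a *description with $s$ coefficients* if

$$U=U_\theta=\{z:\Phi(\theta,z)\}$$

for some formula $\Phi$ and some $\theta\in\mathbb R^s$.

This covers every system with $s$ numerical data entries made of linear, second-order cone, semidefinite, exponential cone or polynomial constraints. Any number of continuous or binary auxiliary variables is allowed. It also covers such a system for the risk constraint $\eta_U(\tilde v)\le0$, since $U$ consists of the points at which all acceptable payoffs are nonnegative. The length of $\Phi$ is not counted, which only strengthens a lower bound.

**Scenarios and inequalities.** The extension complexity $\operatorname{xc}(U)$ of a polytope is the least number of inequalities in a linear system whose solution set projects onto $U$. Equations are not counted. We write $\operatorname{sc}_\epsilon(\mathrm P)$ for the least number of vertices of an $\epsilon$-admissible polytope, and $\operatorname{xc}_\epsilon(\mathrm P)$ for the least extension complexity of one. The vertices need not be support points.

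### 2.3 Two Benchmarks

**The mean-covariance ellipsoid.** Suppose that $\tilde z$ has mean $\mu$ and covariance $\Sigma$. Then

$$\mu+\alpha\Sigma^{1/2}\mathbb B,\qquad\alpha=\sqrt{(1-\epsilon)/\epsilon},$$

is $\epsilon$-safe [10]. It has $n(n+3)/2$ coefficients for every $\epsilon$, but it need not be coherent.

**The scenario hull.** By the $\epsilon$-net theorem [5, 12], every distribution on $\mathbb R^n$ has a set of at most $C(n/\epsilon)\ln(1/\epsilon)$ support points that meets each closed halfspace of probability greater than $\epsilon$. By Lemma 1, the convex hull of these points is $\epsilon$-admissible. Hence

$$\operatorname{xc}_\epsilon(\mathrm P)\le\operatorname{sc}_\epsilon(\mathrm P)\le C\,\frac n\epsilon\ln\frac1\epsilon, \tag{2}$$

and $C(n^2/\epsilon)\ln(1/\epsilon)$ coefficients always suffice.

## 3 Lower Bounds for Coherent Uncertainty Sets

### 3.1 The Number of Coefficients

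For $Z=(z_1,\dots,z_M)\in\mathbb R^{nM}$, let $\mathrm P_Z$ give probability $1/M$ to each $z_i$. Call $Z$ *$k$-neighborly* if, for every set $I$ of $k$ indices, some affine function vanishes at the $z_i$ with $i\in I$ and is positive at the others.

**Theorem 1** *Let $j=\lfloor\epsilon M\rfloor$. For Lebesgue almost every $(j+1)$-neighborly $Z\in\mathbb R^{nM}$, every description of an $\epsilon$-admissible set for $\mathrm P_Z$ has at least $(n-2j)(M-j)$ coefficients.*

The proof counts dimensions, as in [11, 22]. The additional task is to show that an admissible set determines most of $Z$, although it need not contain any of the scenarios.

Call a set *definable* if it is described by a formula, with real parameters allowed. By Wilkie's theorem [24], these sets form an o-minimal structure. They therefore have a dimension with the following properties (van den Dries [23], Chapters 3 and 4).

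(i) If $S\subseteq\mathbb R^s\times\mathbb R^D$ is definable and all its fibers over $\mathbb R^s$ have dimension at most $q$, then its projection to $\mathbb R^D$ has dimension at most $s+q$.

(ii) A definable set of dimension $d$ has a coordinate projection to $\mathbb R^d$ with nonempty interior. In particular, $d$ is at most its Hausdorff dimension.

(iii) A definable subset of $\mathbb R^D$ of dimension less than $D$ is a finite union of cells that are not open, and so has Lebesgue measure zero.

**Proof :** We may assume $n>2j$. Fix an uncertainty set $U$, and let $\mathcal Z(U)$ be the set of $(j+1)$-neighborly $Z$ for which $U$ is $\epsilon$-admissible. The first two steps show that $\mathcal Z(U)$ has Hausdorff dimension at most

$$q=jn+2j(M-j). \tag{3}$$

*Step 1: points with a large normal cone.* Let $E$ be the set of $y\in U$ whose normal cone $N_U(y)$ has dimension at least $n-j$. We recall why $E$ is covered by countably many Lipschitz images of $\mathbb R^j$, a fact that goes back to Anderson and Klee [1].

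For $y\in E$, some projection of the convex set $y+N_U(y)$ onto $n-j$ coordinates has nonempty interior. Thus $y+N_U(y)$ meets one of the countably many $j$-dimensional affine subspaces obtained by fixing $n-j$ coordinates at rational values. The nearest-point map onto $U$ is Lipschitz and sends all of $y+N_U(y)$ to $y$. The images of these subspaces under that map cover $E$.

*Step 2: recovering the scenarios.* Let $Z\in\mathcal Z(U)$, and let $I$ be a set of $j+1$ indices. Let $f$ be the affine function supplied by neighborliness. The set $\{f\le0\}$ has probability $(j+1)/M>\epsilon$, and it meets $K$ in the face $F_I=\operatorname{conv}\{z_i:i\in I\}$. By Lemma 1, $U$ contains a point $y$ of $F_I$.

Since $\dim F_I\le j$, the normal cone of the polytope $K$ at $y$ has dimension at least $n-j$. That cone is contained in $N_U(y)$, because $U\subseteq K$. Hence $y\in E$.

Now proceed for $t=1,\dots,M-j$ as follows. Choose a set $I_t$ of $j+1$ indices that avoids $i_1,\dots,i_{t-1}$. Choose a point $y_t\in E\cap F_{I_t}$ and write it as a convex combination $y_t=\sum_{i\in I_t}\lambda_{t,i}z_i$. Then choose $i_t\in I_t$ with $\lambda_{t,i_t}>0$. Exactly $j$ indices are never chosen as an $i_t$. Given the scenarios with those indices, the identities

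$$z_{i_t}=\frac1{\lambda_{t,i_t}}\Big(y_t-\sum_{i\in I_t\setminus\{i_t\}}\lambda_{t,i}z_i\Big)$$

recover all the other scenarios, in decreasing order of $t$.

There are countably many choices for the sets $I_t$, the indices $i_t$, and the Lipschitz images from Step 1 that contain the $y_t$. Once these are fixed, $Z$ is a locally Lipschitz function of $q$ real numbers. There are $jn$ for the unchosen scenarios and, for each $t$, $j$ for the weights and $j$ for $y_t$. This proves (3).

*Step 3: counting.* Fix a formula $\Phi$ with $s$ coefficients, and let

$$S=\{(\theta,Z):U_\theta\text{ is an uncertainty set and }Z\in\mathcal Z(U_\theta)\}.$$

This set is definable. Indeed, compactness, convexity, neighborliness and containment in $K$ can be written as formulas. Safety says that for every $u$, at most $j$ of the numbers $u'z_i$ exceed $h_{U_\theta}(u)$.

By (3) and (ii), each fiber of $S$ over $\theta$ has dimension at most $q$. By (i) and (iii), the projection of $S$ to $\mathbb R^{nM}$ is a null set whenever

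$$s<nM-q=(n-2j)(M-j).$$

There are only countably many formulas, so the union of these null sets is null. ■

**Corollary 1** *For every $n\ge2$, there is a finitely supported distribution on $\mathbb R^n$ for which every description of an $\epsilon$-admissible set has at least*

$$\Big\lfloor\frac{(n+2)^2}8\Big\rfloor\,\frac{1-\epsilon}\epsilon$$

*coefficients.*

**Proof :** Let $k$ be an integer nearest to $(n+2)/4$. Then $1\le k\le n/2$ and $k(n+2-2k)=\lfloor(n+2)^2/8\rfloor$. Put $M=\lceil k/\epsilon\rceil-1$. Then $j=k-1$ and $M-j\ge k(1-\epsilon)/\epsilon$.

It remains to see that the $k$-neighborly configurations have positive measure. The points $z_i=(i,i^2,\dots,i^n)$ form one, as the polynomials $\prod_{i\in I}(t-i)^2$ of degree $2k\le n$ show. Any $k$ of these points are affinely independent. After a small perturbation of the points, each of the required affine functions can therefore be restored by a small correction. So a whole neighborhood of this configuration is $k$-neighborly. ■

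The obstruction also occurs for random data. A sample of $M$ independent vectors from a nondegenerate normal distribution is $k$-neighborly with probability at least $1-2e^{-cn}$ whenever $k\ln(eM/k)\le cn$ (Mendelson et al. [18]; see also Donoho and Tanner [9]). For $k=j+1$, this condition holds if $(\epsilon M+1)\ln(e/\epsilon)\le cn$. With the same probability, every admissible set for the empirical distribution then needs at least

$$(1-\epsilon)\Big(1-\frac{2c}{\ln(e/\epsilon)}\Big)nM$$

coefficients. For small $\epsilon$, this is nearly the size of the entire data matrix.

### 3.2 The Number of Scenarios and Inequalities

A formulation with many coefficients could still have few, dense inequalities. To exclude this, we place copies of a low-dimensional distribution in separate blocks of coordinates and show that their costs add up. A similar arrangement is used in [14] for nets made of support points. Here a vertex may spread over many blocks, and an inequality may involve all of them.

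We use the theorem of Yannakakis [25]. For a polytope $U$ of positive dimension, $\operatorname{xc}(U)$ is the nonnegative rank of the matrix of facet slacks at the vertices. The nonnegative rank is the least number of nonnegative rank-one matrices with the given sum. Every affine function that is nonnegative on $U$ is, on $U$, a nonnegative combination of facet slacks. Hence any matrix of values of such functions at points of $U$ has nonnegative rank at most $\operatorname{xc}(U)$.

**Lemma 2** *Let $\tilde x$ have a finitely supported law $\mathrm P_0$ on $\mathbb R^d$. Divide $\mathbb R^{k(d+1)}$ into $k$ blocks of length $d+1$. Let $\mathrm P$ be the law of the vector that equals $(1,\tilde x)$ in one block, chosen uniformly and independently of $\tilde x$, and is zero elsewhere. Then*

$$\operatorname{sc}_\epsilon(\mathrm P)\ge\frac k2\operatorname{sc}_{2\epsilon}(\mathrm P_0),\qquad\operatorname{xc}_\epsilon(\mathrm P)\ge\frac k2\operatorname{xc}_{2\epsilon}(\mathrm P_0).$$

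**Proof :** Let $U$ be an $\epsilon$-admissible polytope for $\mathrm P$, and let $K_0$ be the hull of the support of $\mathrm P_0$. Write block $b$ of a point $y$ as $(t_b,y_b)$. Since $U\subseteq K$, every $y\in U$ satisfies $t_b\ge0$ and $y_b\in t_bK_0$.

For a set $A$ of blocks, let $V_A$ be the set of vertices of $U$ with $t_b=0$ for all $b\notin A$. For $b\in A$, put

$$U_{A,b}=\operatorname{conv}\{y_b/t_b:y\in V_A,\ t_b>0\}\subseteq K_0.$$

We claim that if $|A|\ge k/2$, then some $U_{A,b}$ is nonempty and $2\epsilon$-safe for $\mathrm P_0$. Suppose not. Then for each $b\in A$ there is an affine function $f_b(x)=a_b+u_b'x$ with $f_b\le0$ on $U_{A,b}$ and $\mathrm P_0(f_b>0)>2\epsilon$. If $U_{A,b}$ is empty, take $f_b=1$. Define

$$F(y)=\sum_{b\in A}(a_bt_b+u_b'y_b)-L\sum_{b\notin A}t_b.$$

This linear function is nonpositive on $V_A$. For large $L$, it is also nonpositive at the finitely many other vertices, and hence on $U$. But $\mathrm P(F>0)>2\epsilon|A|/k\ge\epsilon$, contrary to (1). This proves the claim.

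Start with $A_1=\{1,\dots,k\}$. For $r=1,\dots,\lceil k/2\rceil$, choose $b_r\in A_r$ by the claim, and put $A_{r+1}=A_r\setminus\{b_r\}$. Each polytope $U_r=U_{A_r,b_r}$ is $2\epsilon$-admissible for $\mathrm P_0$. It is generated by the vertices in $V_{A_r}\setminus V_{A_{r+1}}$, and these groups of vertices are disjoint. The first inequality follows.

For the second, we may assume $\dim U\ge1$, since otherwise each $U_r$ is a point and $\operatorname{xc}_{2\epsilon}(\mathrm P_0)=0$. To each facet inequality $a+u'x\ge0$ of $U_r$, associate the function

$$G(y)=at_{b_r}+u'y_{b_r}+L\sum_{b\notin A_r}t_b.$$

For large $L$, it is nonnegative on $U$. It vanishes on $V_{A_{r+1}}$. On $V_{A_r}\setminus V_{A_{r+1}}$, it equals $t_{b_r}$ times the slack of the facet at $y_{b_r}/t_{b_r}$.

Form the matrix of values of these functions at the vertices, with rows and columns grouped by $r$. It is block triangular. Its $r$th diagonal block contains the slack matrix of $U_r$, up to positive column scaling. In a nonnegative factorization, no rank-one term can be positive in two diagonal blocks, since it would then be positive in a zero block. Therefore $\operatorname{xc}(U)\ge\sum_r\operatorname{xc}(U_r)$. ■

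We apply the lemma to two known examples.

- Pach and Tardos [21]: for all small $\delta$, there is a finite set $X\subset\mathbb R^4$ with the following property. Any subset of $X$ that meets every halfspace containing at least $\delta|X|$ points of $X$ has at least $(c/\delta)\ln(1/\delta)$ elements.
- Kwan, Sauermann and Zhao [15]: as $N\to\infty$, there are polytopes with at most $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$.

**Theorem 2**

*(a) If $n\ge5$ and $\epsilon\le c$, some finitely supported $\mathrm P$ on $\mathbb R^n$ has $\operatorname{sc}_\epsilon(\mathrm P)\ge c\,(n/\epsilon)\ln(1/\epsilon)$.*

*(b) For each $\gamma\in(0,1)$ there is $\epsilon_\gamma>0$ such that, if $\epsilon\le\epsilon_\gamma$ and $n\ge\epsilon^{-\gamma}$, some finitely supported $\mathrm P$ on $\mathbb R^n$ has $\operatorname{xc}_\epsilon(\mathrm P)\ge n\epsilon^{-1+\gamma}$.*

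**Proof :** In both parts we use Lemma 2 with $k=\lfloor n/(d+1)\rfloor$ and set any remaining coordinates to zero. When $n\ge d+1$, we have $k\ge n/(2(d+1))$.

(a) Let $\mathrm P_0$ be uniform on the set $X$ for $\delta=3\epsilon$, so that $d=4$. By Carathéodory's theorem, each vertex of a $2\epsilon$-admissible polytope is a convex combination of at most five points of $X$. Any halfspace containing the vertex contains one of those points. By Lemma 1, the points obtained in this way meet every halfspace of probability at least $3\epsilon$. Thus $5\operatorname{sc}_{2\epsilon}(\mathrm P_0)\ge(c/\delta)\ln(1/\delta)$, and Lemma 2 gives the result.

(b) Take $N=\lceil1/(2\epsilon)\rceil-1$. For small $\epsilon$, there is a polytope $Q\subset\mathbb R^d$ with at most $N$ vertices such that $d+1\le\epsilon^{-\gamma/3}$ and $\operatorname{xc}(Q)\ge\epsilon^{-1+\gamma/3}$. Let $\mathrm P_0$ be uniform on its vertices. Each vertex has probability greater than $2\epsilon$, so by Lemma 1 the only $2\epsilon$-admissible set is $Q$. Lemma 2 gives $\operatorname{xc}_\epsilon(\mathrm P)\ge\frac n4\epsilon^{-1+2\gamma/3}$. This is at least $n\epsilon^{-1+\gamma}$ for small $\epsilon$. ■

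Part (a) matches (2) up to a constant. In the worst case, replacing sampled scenarios by optimally placed mixtures of scenarios saves only a constant factor.

### 3.3 A Numerical Example

The experiment in [19] has $n=30$ factors and uses four values of $\epsilon$. Table 1 evaluates Corollary 1 at these values.

Table 1: Number of coefficients for $n=30$.

| $\epsilon$ | Ellipsoid | Ellipsoid and box | Worst-case lower bound for an admissible set |
|---|---|---|---|
| 10% | 495 | 555 | 1,152 |
| 5% | 495 | 555 | 2,432 |
| 2% | 495 | 555 | 6,272 |
| 1% | 495 | 555 | 12,672 |

At each level, there are distributions for which no choice of the 555 numbers makes the intersection of an ellipsoid and a box both coherent and safe. The table makes no claim about the particular data used in [19].

## 4 Approximately Coherent Risk Measures

Theorem 1 uses exact monotonicity and exact real data. We now show that the cost remains, up to logarithmic factors, when both requirements are relaxed. We also determine how it falls as the tolerance grows.

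Let $\mathcal P_n$ be the class of distributions on $\mathbb R^n$ with mean zero and covariance $\Sigma\preceq I$. Call $U$ *$\tau$-coherent* if

$$\tilde v\ge0\ \text{almost surely}\quad\Longrightarrow\quad\eta_U(\tilde v)\le\tau\|v\|.$$

By separation, this is equivalent to $U\subseteq K+\tau\mathbb B$. When $\Sigma=I$, it says that a payoff that cannot lose is charged at most $\tau$ standard deviations. The scenario hull achieves $\tau=0$. The ball $\alpha\mathbb B$ achieves $\tau=\alpha\approx\epsilon^{-1/2}$ for every distribution in $\mathcal P_n$.

Consider the shortest list of uncertainty sets that contains an $\epsilon$-safe, $\tau$-coherent set for every $\mathrm P\in\mathcal P_n$. Let $\operatorname{bits}(n,\epsilon,\tau)$ be the base-two logarithm of its length. This is the worst-case description length under the best encoding, with no restriction on the form of the sets.

### 4.1 Combining Scenarios with a Ball

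The next lemma is a form of the Gaussian change-of-measure argument for margin bounds in learning theory (Langford and Shawe-Taylor [16]). We include a proof.

**Lemma 3** *Let $\mathrm Q$ be the restriction of $\mathrm P$ to a Borel subset of $R\mathbb B$, with total mass $p$. Let $\tau>0$ and $0<\delta<1$, and put*

$$H=\frac{pR^2}{\delta\tau^2}\ln\frac8\delta.$$

*There is a set $Y\subseteq K\cap R\mathbb B$ of at most $129H$ points with the following property. If $\|u\|=1$, $t\ge0$ and $u'y\le t$ for all $y\in Y$, then $\mathrm Q(u'z>t+\tau)\le\delta$.*

**Proof :** If $p\le\delta$ or $R\le\tau$, take $Y$ empty. Otherwise $H>1$. Draw $N=\lfloor128H\rfloor+1\le129H$ independent points from $\mathrm Q/p$.

Write $z^\circ=(z,-R)$. For $w\in\mathbb R^{n+1}$, let $\ell(w)=\mathrm Q(w'z^\circ>0)/p$, and let $S(w)$ be the number of sample points with $w'z^\circ>0$. Then

$$\mathrm E\,e^{-S(w)}=\big(1-(1-e^{-1})\ell(w)\big)^N\le e^{-N\ell(w)/2}.$$

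Let $\Gamma_a$ be the normal law with mean $a$ and identity covariance. By Fubini's theorem, some sample $Y$ satisfies $\int e^{N\ell/2-S}\,d\Gamma_0\le1$. For this sample, a change of measure and Jensen's inequality give

$$\int(N\ell/2-S)\,d\Gamma_a\le\|a\|^2/2\qquad\text{for all }a. \tag{4}$$

Suppose that the conclusion fails for some $u$ and $t$. Then $t+\tau<R$. Take

$$a=\beta\Big(u,\frac{t+\tau/2}R\Big),\qquad\beta^2=\frac{16R^2}{\tau^2}\ln\frac8\delta,$$

so that $\|a\|^2\le2\beta^2$. Under $\Gamma_a$, the variable $w'z^\circ$ is normal with mean $\beta(u'z-t-\tau/2)$ and variance at most $2R^2$. For a sample point, it is positive with probability at most $\exp(-\beta^2\tau^2/(16R^2))=\delta/8$. For a point with $u'z>t+\tau$, it is positive with probability at least $1/2$.

Hence (4) gives $N(\delta/(4p)-\delta/8)\le\beta^2$. Since $p\le1$, this implies $N\le8p\beta^2/\delta=128H$, a contradiction. ■

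**Theorem 3** *Let $\mathrm P\in\mathcal P_n$ and $\tau>0$. There is a set $Y\subseteq K$, consisting of the origin and at most $C\frac n{\epsilon\tau^2}\ln^2\frac1\epsilon$ other points, such that $\operatorname{conv}(Y)+\tau\mathbb B$ is $\epsilon$-safe and $\tau$-coherent. For $\tau\ge1$,*

$$\operatorname{bits}(n,\epsilon,\tau)\le C\,\frac{n^2}{\epsilon\tau^2}\,\ln^2\frac1\epsilon\,\ln\frac n\epsilon.$$

**Proof :** Put $J=\lceil\frac12\log_2(2/\epsilon)\rceil$, $\delta=\epsilon/(2(J+1))$ and $R_i=2^i\sqrt n$. Divide $R_J\mathbb B$ into the ball $R_0\mathbb B$ and the shells $R_{i-1}<\|z\|\le R_i$, for $i=1,\dots,J$. Let $p_0,\dots,p_J$ be their probabilities. Since $\mathrm E\|\tilde z\|^2\le n$,

$$\sum_{i=0}^Jp_iR_i^2\le5n,\qquad\mathrm P(\|\tilde z\|>R_J)\le4^{-J}\le\epsilon/2.$$

Apply Lemma 3 to each piece. Let $Y$ consist of the resulting points and the origin, which lies in $K$ because it is the mean. Apart from the origin, $Y$ has at most $645\,n\ln(8/\delta)/(\delta\tau^2)$ points, which is within the stated bound.

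For a unit vector $u$, put $t=\max_{y\in Y}u'y\ge0$. Then

$$\mathrm P(u'\tilde z>t+\tau)\le(J+1)\delta+\epsilon/2=\epsilon.$$

So $\operatorname{conv}(Y)+\tau\mathbb B$ is $\epsilon$-safe. It is contained in $K+\tau\mathbb B$, and hence is $\tau$-coherent.

For the last assertion, construct $Y$ with $\tau/3$ in place of $\tau$. Round its points to the grid $(3\sqrt n)^{-1}\mathbb Z^n$, obtaining $Y^*$. Each point moves by at most $\tau/3$, so

$$\operatorname{conv}(Y)+\tfrac\tau3\mathbb B\ \subseteq\ \operatorname{conv}(Y^*)+\tfrac{2\tau}3\mathbb B\ \subseteq\ K+\tau\mathbb B.$$

The middle set is therefore $\epsilon$-safe and $\tau$-coherent. Since $R_J\le2\sqrt{2n/\epsilon}$, each coordinate of a nonzero point of $Y^*$ takes $O(\ln(n/\epsilon))$ bits. ■

### 4.2 A Lower Bound on the Description Length

**Theorem 4** *Let $\tau\ge1$ and $T=1/(\epsilon\tau^2)$. If $T\ge C$ and $n\ge C\ln T$, then*

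$$\operatorname{bits}(n,\epsilon,\tau)\ge c\,\frac{n^2T}{\ln T}.$$

We construct many distributions, no two of which can share a set. This is the usual plan for lower bounds on sketches (see, for example, Li et al. [17]). Each scenario has a fixed part, which allows a halfspace to single it out within its block, and a variable part that carries the information.

**Proof :** Put

$$N=\lfloor2^{-34}T\rfloor,\qquad d=\lceil16\ln N\rceil,\qquad k=\Big\lfloor\frac n{2(d+1)}\Big\rfloor,\qquad m=n-k(d+1).$$

For a suitable $C$, we have $N\ge2$ and $k\ge1$. Also $m\ge n/2$, $k\le m$ and $k\ln N\le m/16$.

Fix unit vectors $x_1,\dots,x_N\in\mathbb R^d$ with $x_i'x_l\le1/2$ for $i\ne l$. They exist because, for normalized random sign vectors, each pair fails with probability at most $e^{-d/8}\le N^{-2}$.

*Step 1: a separated family of arrays.* Consider arrays $W=(w_{b,i})$, with $b\le k$ and $i\le N$, of vectors in $\{\pm m^{-1/2}\}^m$. Each array is specified by $D=mkN$ signs. Call $W$ *regular* if, for every choice of $i_1,\dots,i_k$, the $m\times k$ matrix with columns $w_{b,i_b}$ has norm at most $8$.

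The norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. These nets can be chosen with at most $9^m$ and $9^k$ points. By Hoeffding's inequality, a uniformly random array fails to be regular with probability at most $N^k9^{m+k}e^{-8m}<1/2$.

At most $2^De^{-D/8}$ arrays differ from a given one in at most $D/4$ signs. Greedy selection therefore yields a family $\mathcal W$ of at least $\frac12e^{D/8}$ regular arrays, any two of which differ in more than $D/4$ signs.

*Step 2: the distributions.* Divide $\mathbb R^n$ into $k$ blocks of length $d+1$ and a final block of length $m$. For $W\in\mathcal W$, let $\zeta_{b,i}$ equal $(1,x_i)$ in block $b$, $w_{b,i}$ in the final block, and zero elsewhere. Let $\bar\zeta$ be the average of these $kN$ vectors. Put

$$p=2^{-22}/\tau^2,\qquad\lambda=\tfrac1{12}\sqrt{k/p}.$$

Let $\mathrm P_W$ give probability $p/(kN)$ to each point $\lambda\zeta_{b,i}$, and probability $1-p$ to the point $-\lambda p\bar\zeta/(1-p)$. Its mean is zero.

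For fixed $i$, the matrix with columns $\zeta_{1,i},\dots,\zeta_{k,i}$ has squared norm at most $2+64=66$. So for a unit vector $u$, both the average of the $(u'\zeta_{b,i})^2$ and the number $(u'\bar\zeta)^2$ are at most $66/k$. It follows that

$$\mathrm E(u'\tilde z)^2\le\lambda^2\,\frac p{1-p}\cdot\frac{66}k\le\frac{132}{144}<1.$$

Hence $\mathrm P_W\in\mathcal P_n$.

*Step 3: a direction in which two arrays differ.* Let $W\ne\widehat W$ belong to $\mathcal W$. Then $\sum_{b,i}\|w_{b,i}-\widehat w_{b,i}\|^2\ge kN$. So there is an index $l$ for which the vectors $\Delta_b=w_{b,l}-\widehat w_{b,l}$ satisfy $\sum_b\|\Delta_b\|^2\ge k$. The matrix $\Delta$ with these columns has norm at most $16$.

Averaging over signs gives $\sigma\in\{\pm1\}^k$ with $\|\Delta\sigma\|^2\ge k$. Put $r=\sqrt k\,\Delta\sigma/\|\Delta\sigma\|$. Then

$$\|r\|^2=k,\qquad\sum_b|r'\Delta_b|\ge r'\Delta\sigma\ge k,\qquad\sum_b(r'\Delta_b)^2\le256k.$$

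The terms with $|r'\Delta_b|\ge1/2$ contribute at least $k/2$ to the middle sum. By the Cauchy–Schwarz inequality, there are at least $2^{-10}k$ of them. Replacing $r$ by $-r$ if necessary, we obtain

$$r'\Delta_b\ge1/2\quad\text{for at least }2^{-11}k\text{ blocks }b. \tag{5}$$

*Step 4: a separating halfspace.* Put $L_b=\max_i|r'\widehat w_{b,i}|$. Regularity of $\widehat W$ gives $\sum_bL_b^2\le64k$, and hence $\sum_bL_b\le8k$. Let $g\in\mathbb R^n$ equal

$$\big(-4L_b-r'\widehat w_{b,l},\ 4L_bx_l\big)$$

in block $b$, and equal $r$ in the final block. Then $\|g\|^2\le41\sum_bL_b^2+k\le52^2k$.

For the vectors $\widehat\zeta_{b,i}$ built from $\widehat W$,

$$g'\widehat\zeta_{b,i}=4L_b(x_l'x_i-1)+r'(\widehat w_{b,i}-\widehat w_{b,l})\in[-10L_b,\,0].$$

Indeed, the expression is zero for $i=l$. For $i\ne l$, its first term lies in $[-8L_b,-2L_b]$ and its second in $[-2L_b,2L_b]$. The average of these numbers is at least $-80$. Thus $g'z\le160p\lambda$ on the support of $\mathrm P_{\widehat W}$.

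If $U$ is $\tau$-coherent for $\mathrm P_{\widehat W}$, it follows that

$$h_U(g)\le160p\lambda+52\tau\sqrt k=(160p+624\cdot2^{-11})\lambda<\lambda/2.$$

For the vectors built from $W$, on the other hand, $g'\zeta_{b,l}=r'\Delta_b$. By (5),

$$\mathrm P_W(g'\tilde z\ge\lambda/2)\ge2^{-11}p/N\ge2\epsilon.$$

So $U$ is not $\epsilon$-safe for $\mathrm P_W$.

The distributions $\mathrm P_W$, for $W\in\mathcal W$, therefore require pairwise different sets. Consequently,

$$\operatorname{bits}(n,\epsilon,\tau)\ge\log_2|\mathcal W|\ge c\,mkN\ge c\,n^2T/\ln T.\qquad■$$

Theorems 3 and 4 show that $\operatorname{bits}(n,\epsilon,\tau)$ equals $n^2/(\epsilon\tau^2)$ up to logarithmic factors when $1\le\tau\le c/\sqrt\epsilon$ and $n\ge C\ln(1/\epsilon)$. The scenario hull and the mean-covariance ellipsoid lie at the two ends of this tradeoff.

## 5 Concluding Remarks

Coherence can be imposed without weakening a probability guarantee, but in the worst case it requires a formulation nearly as large as that of the scenario approach. In the range covered by Section 4, a tolerance $\tau$ on monotonicity reduces the description length by a factor of about $\tau^2$, and the sum of a scenario hull and a ball attains this reduction.

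The lower bounds do not exclude small formulations for structured distributions. If the hull of the support is a box, for example, the construction of [19] is already compact. We have not optimized the constants in Section 4.

Three gaps remain. The bounds on the number of coefficients differ by a factor of order $\ln(1/\epsilon)$. The bounds on description length differ by logarithmic factors in $n$ and $1/\epsilon$. The lower bound on inequalities loses a factor $\epsilon^{-\gamma}$ and requires $n\ge\epsilon^{-\gamma}$, so it does not determine the order in fixed dimension.
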